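\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathcal C}}

\begin{document}
\title{Sharp Asymptotics for the Approximate MDS Property\\ of Linear Codes over Growing Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the weight spectrum \((A_w)\) of a typical linear \([n,k]_q\)-code with the spectrum \((\lambda_w)\) of a maximum distance separable (MDS) code. Let \(k/n\to R\in(0,1)\) and let \(q\to\infty\) at any speed. We show that nearly every code is either MDS or obeys a two-term asymptotic formula for \(A_w-\lambda_w\), simultaneously at all weights with \(w-(n-k)\gg n/q\). For super-linear \(q\), this covers every non-zero weight of an MDS code. It follows that nearly every code is either MDS or satisfies \(\sum_w|A_w-\lambda_w|=\binom nk2^ke^{o(n)}\). If \(R<2/3\) and \(\log q=o(n)\), then for nearly every code this sum is asymptotic to \(\frac{2-2R}{2-R}\binom nk2^k\), which does not depend on \(q\).
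\end{abstract}

\section{Introduction}
The weight spectrum \((\lambda_w)\) of an MDS code is determined by its length \(n\), dimension \(k\) and field size \(q\) (MacWilliams and Sloane~\cite{ms}). Such codes are rare unless the field is huge. As \(n,k,q\to\infty\), their proportion among linear codes has a threshold at \(q\asymp\binom nk\) (Appuswamy et al.~\cite{app}), and a Poisson law holds at the threshold (Qiu~\cite{qiu}).

Ganesan~\cite{gan} showed that much smaller fields suffice for an approximate MDS property. Suppose that \(k/n\) stays at least \(1/\sqrt{\log n}\) away from \(0\) and \(1\), and that \(q/n\to\infty\). Then for large \(n\), all but a fraction \(18q/n^2\) of the linear codes have minimum distance above \(n-k-2n/\log q\) and satisfy
\begin{equation}\label{old}
\left|\frac{A_w}{\lambda_w}-1\right|\le\frac{3n}{q}\qquad\text{for }n-k+5\le w\le n,
\end{equation}
where \(A_w\) is the number of codewords of weight \(w\).

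Two other lines of work bear on the difference \(A_w-\lambda_w\). The first is probabilistic. The minimum distance of a random linear code is well understood (Bender and Canfield~\cite{bc}, Barg and Forney~\cite{bf}, Hao et al.~\cite{hao}), as are the moments of \(A_w\) in the binary case (Wadayama~\cite{wad}, Linial and Mosheiff~\cite{lm}, Samorodnitsky~\cite{sam}). For large weights, however, the variance does not reflect the typical deviation. When \(q/n\to\infty\), the rare codes with an identically zero coordinate already make the standard deviation of \(A_n\) at least of order \(q^{k/2}\), while we shall see that typically \(|A_n-\lambda_n|\le e^{O(n)}\).

The second line is deterministic and restricts the spectrum of a code in terms of its distance and dual distance (Katsman and Tsfasman~\cite{kt}, Cheung~\cite{che}, Krasikov and Litsyn~\cite{kl}). For codes close to the Singleton bound, it expresses the whole spectrum through a few of its entries (Dodunekov and Landgev~\cite{dl}, Faldum and Willems~\cite{fw}). Our starting identities come from this circle of ideas. To our knowledge, neither approach has given the sign or the asymptotic value of \(A_w-\lambda_w\) across the spectrum of a typical code.

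We obtain such a formula, with no upper bound on \(q\) and, at fixed rates, for \(q\) growing arbitrarily slowly. It has two terms. One depends only on \(n,k,w\), and the other is governed by the minimum weight words of the dual code. For super-linear, subexponential \(q\), they exchange dominance at the weight \(2(n-k)\), and their total contributions do so at the rate \(2/3\). Section~\ref{main} contains the statements, followed by the preliminary estimates and the proofs.

\section{Distance from the MDS spectrum}\label{main}
Let \(q\) be a prime power and \(1\le k<n\). An \([n,k]_q\)-code is a \(k\)-dimensional subspace of \(\mathbb F_q^n\), and \(\mathcal P\) denotes the set of all such codes. Put
\[
r:=n-k,\qquad \kappa:=\min(k,r),\qquad s:=\log_q\binom nk .
\]
For \(\C\in\mathcal P\), let \(A_w\) and \(B_w\) count the words of Hamming weight \(w\) in \(\C\) and in its dual \(\C^\perp\), and let \(d\) and \(d^\perp\) be the minimum distances of these two codes. We always have \(d^\perp\le k+1\), with equality exactly when \(\C\) is MDS. In that case, for \(w\ge1\), the number \(A_w\) equals
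\begin{equation}\label{lam}
\lambda_w:=\binom nw\sum_{t=r+1}^{w}(-1)^{w-t}\binom wt\left(q^{t-r}-1\right)
\end{equation}
(Chapter 11, MacWilliams and Sloane~\cite{ms}). We take (\ref{lam}) as the definition of \(\lambda_w\), whether or not an MDS code with these parameters exists.

The binomial approximations to \(A_w\) and \(B_j\) are
\[
\mu_w:=\binom nw\frac{(q-1)^w}{q^{r}}\qquad\text{and}\qquad \nu_j:=\binom nj\frac{(q-1)^j}{q^{k}} .
\]
Our formula depends on the code only through the two numbers
\[
g:=n-d^\perp\qquad\text{and}\qquad\rho:=\frac{B_{d^\perp}}{\nu_{d^\perp}} .
\]
Probabilities refer to the uniform distribution on \(\mathcal P\), and \emph{nearly all} means a fraction tending to one as \(n\to\infty\). All \(o(\cdot)\) and \(O(\cdot)\) terms are uniform over the codes and weights under consideration.

\begin{theorem}\label{thm}
Let \(k=k(n)\) and the prime power \(q=q(n)\) satisfy
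\begin{equation}\label{hyp}
\kappa\longrightarrow\infty\qquad\text{and}\qquad\frac{\log q}{\log(n/\kappa)}\longrightarrow\infty,
\end{equation}
and let \(\omega=\omega(n)\ge1\) satisfy \(q\omega/r\to\infty\). There is a set \(\mathcal Q\subseteq\mathcal P\) with
\begin{equation}\label{frac}
\#\mathcal Q\ge\#\mathcal P\cdot\left(1-O\left(q^{-1/5}+\sqrt{\frac{r}{q\omega}}\right)\right)
\end{equation}
whose members have the following properties.

\noindent\((a1)\) Both \(r-d\) and \(g-r\) are \((1+o(1))s+O(1)\).

\noindent\((a2)\) Either the code is MDS, or for every \(r+\omega\le w\le n\),
\begin{equation}\label{two}
\begin{split}
A_w-\lambda_w={}&(-1)^{w-r}\binom nw\binom wr\left(\frac rw+o(1)\right)\\
&+(-1)^{w-g}\,\Gamma_w\binom nw\binom wg\left(\rho-\frac gw+o(1)\right).
\end{split}
\end{equation}
Here \(\Gamma_w=1\) for \(w\le 3r/2\), and \(\Gamma_w=\exp\left(-(1+o(1))\frac{kw}{q(w-r)}\right)\) for \(w>3r/2\).

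\noindent Moreover, \(\rho\) and \(1/\rho\) are bounded in probability, and \(\rho\to1\) in probability if \(\min_{1\le j\le n}|\log(\nu_j/q)|\to\infty\).
\end{theorem}

Condition (\ref{hyp}) holds throughout the range of~\cite{gan}, and at a fixed rate it says only that \(q\to\infty\). The fraction in (\ref{frac}) always tends to one, whereas the bound of~\cite{gan} is void for \(q\ge n^2/18\). Property \((a1)\) is the familiar Gilbert--Varshamov estimate, and the new content is \((a2)\). If \(q/n\to\infty\), then we may take \(\omega=1\), and \(\Gamma_w=1+o(1)\) for all \(w\). At weights where the main terms of (\ref{two}) cancel, the formula gives only an upper bound.

For super-linear fields we obtain the following sharp form of (\ref{old}).

\begin{corollary}\label{cor1}
Assume (\ref{hyp}), \(q/n\to\infty\) and \(\log q=o(\kappa)\). Fix \(0<\epsilon<1\) and an integer \(i\ge1\). Nearly all codes satisfy the following, where always \(w\le n\).

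\noindent\((a)\) For every \(r<w\le(2-\epsilon)r\),
\[A_w-\lambda_w=(1+o(1))(-1)^{w-r}\binom nw\binom{w-1}{r-1}.\]
\noindent\((b)\) For every \(w\ge(2+\epsilon)r\),
\[A_w-\lambda_w=(-1)^{w-g}\binom nw\binom wg\left(\rho-\frac gw+o(1)\right).\]
\noindent\((c)\) We have
\[\max_{w\ge r+i}\left|\frac{A_w}{\lambda_w}-1\right|=\frac{1+o(1)}{i!}\left(\frac rq\right)^i.\]
For large \(n\), part \((c)\) holds outside a fraction \(\binom nk^{-1/4}\) of the codes.
\end{corollary}

Thus the best possible right side in (\ref{old}) is asymptotic to \((r/q)^5/120\). At a fixed rate below \(1/2\), part \((a)\) covers all weights \(w>r\). Our last result concerns the total discrepancy
\[\Delta:=\sum_{w=1}^n|A_w-\lambda_w|.\]

\begin{corollary}\label{cor2}
Let \(k/n\to R\in(0,1)\) and \(q\to\infty\), and put \(c:=\frac{2-2R}{2-R}\). Nearly all codes satisfy the following.

\noindent\((a)\) Either the code is MDS or \(\Delta=\binom nk2^ke^{o(n)}\).

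\noindent\((b)\) If \(\log q=o(n)\) and \(R<2/3\), then \(\Delta=(c+o(1))\binom nk2^k\).

\noindent\((c)\) Suppose that \(q/n\to\infty\) and \(\log q=o(n)\). If \(R=2/3\), suppose also that \(\log q=o(\sqrt n)\). Then
\[
\Delta=(c+o(1))\binom nk2^k+\bigl(|\rho-c|+o(1)\bigr)\binom n{d^\perp}2^{d^\perp},
\]
and for \(R>2/3\) we have \(\binom nk2^k=o\bigl(\binom n{d^\perp}2^{d^\perp}\bigr)\).
\end{corollary}

Together with the threshold of~\cite{app}, part \((a)\) shows that enlarging the field does not reduce the exponential order of \(\Delta\) at all, until \(\Delta\) drops to zero at \(q\asymp\binom nk\).

\subsection*{Preliminary Estimates}
The first lemma describes the spectrum of the dual code by the usual first and second moment method. For \(1\le j\le n\), put \(\rho_j:=B_j/\nu_j\) and \(\beta_j:=\nu_j/(q-1)\). Since \(n/\kappa\ge2\), condition (\ref{hyp}) gives \(q\to\infty\) and \(n/\kappa=q^{o(1)}\). We take \(n\) large wherever needed.

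\begin{lemma}\label{dual}
Assume (\ref{hyp}).

\noindent\((a)\) We have \(s=o(\kappa)\) and \(n\le sq^{o(1)}\). The least \(j_0\ge1\) with \(\beta_{j_0}\ge q^{-1/5}\) exists and satisfies \(k-j_0=(1+o(1))s+O(1)\).

\noindent\((b)\) With probability \(1-O(q^{-1/5})\),
\begin{equation}\label{good}
\begin{gathered}
\rho_j=0\ \text{ for }1\le j<j_0,\qquad \rho_{j_0}\le q^{1/5},\\
|\rho_{j_0+i}-1|\le q^{-i/5}\ \text{ for }1\le i\le n-j_0 .
\end{gathered}
\end{equation}
On this event, \(d^\perp\in\{j_0,j_0+1\}\) and \(\rho\le q^{1/5}\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{dual}\((a)\)]
The first two claims follow from \(2^\kappa\le\binom nk\le(en/\kappa)^\kappa\). In particular, \(n/q=o(s)\).

Within distance \(\kappa/2\) of \(k\), consecutive binomial coefficients differ by a factor at most \(2n/\kappa=q^{o(1)}\). Since \(\beta_{k+u}=\binom n{k+u}q^{u-1}(1-1/q)^{k+u-1}\), we get
\[
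\log_q\beta_{k+u}=(1+o(1))s+(1+o(1))u-1\qquad\text{for }|u|\le\kappa/2 .
\]
The right side tends to \(-\infty\) and to \(+\infty\) at the two ends of this range. Also,
\begin{equation}\label{step}
\frac{\beta_{j+1}}{\beta_j}=\frac{(q-1)(n-j)}{j+1}\ge q^{1-o(1)}\qquad\text{for }1\le j\le k+\kappa/2 .
\end{equation}
These two estimates locate \(j_0\) as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dual}\((b)\)]
Let \(\mathbf G\) be a uniformly random \(k\times n\) matrix over \(\mathbb F_q\). It has full rank with probability at least \(1-\sum_{i=0}^{k-1}q^{i-n}\ge1/2\), and given this, its kernel is distributed as \(\C^\perp\).

A fixed line of \(\mathbb F_q^n\) lies in \(\ker\mathbf G\) with probability \(q^{-k}\), and these events are pairwise independent. So the number of lines in \(\ker\mathbf G\) spanned by a word of weight \(j\) has mean \(\beta_j\) and variance at most \(\beta_j\). Conditioning on full rank at most doubles probabilities. Hence for \(x>0\), the inequalities of Markov and Chebyshev give
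\begin{equation}\label{cheb}
\mathbb P(\rho_j>0)\le2\beta_j,\qquad \mathbb P(\rho_j>x)\le\frac2x,\qquad \mathbb P(|\rho_j-1|>x)\le\frac{2}{x^2\beta_j}.
\end{equation}
By (\ref{step}), we have \(\sum_{j<j_0}\beta_j\le2q^{-1/5}\). So the first two conditions in (\ref{good}) fail with probability \(O(q^{-1/5})\).

The sequence \(\log\binom nj\) is concave and vanishes at \(j=n\). Therefore
\[
\frac{\binom n{j_0+i}}{\binom n{j_0}}\ge\binom n{j_0}^{-i/(n-j_0)}\ge\left(\frac{n-j_0}{en}\right)^i\qquad\text{for }1\le i\le n-j_0 .
\]
As \(n-j_0\ge\kappa/2\), this yields \(\beta_{j_0+i}\ge q^{(1-o(1))i-1/5}\ge q^{3i/5}\). By (\ref{cheb}), the last condition in (\ref{good}) fails at a given \(i\) with probability at most \(2q^{-i/5}\). Summing over \(i\) proves the probability bound. The final assertion holds because \(0<\rho_{j_0+1}<2\) under (\ref{good}).
\end{proof}

Next we record two exact expressions for \(A_w\), one suited to small weights and the other to large weights. They are rearrangements of classical identities (see~\cite{ms,kt,che}). For \(T\subseteq\{1,\ldots,n\}\), let \(\C_T\) be the set of codewords with support inside \(T\). Define
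\[
E_t:=\binom nt^{-1}\sum_{\#T=t}\#\C_T-\max(1,q^{t-r}),
\]
and let \(f_t(a,v)\) be the coefficient of \(x^t\) in \((1+x)^a\bigl(1-\frac{x}{q-1}\bigr)^v\).

\begin{lemma}\label{iden}
Let \(\C\in\mathcal P\) and \(1\le w\le n\).

\noindent\((a)\) We have \(E_t\ge0\), \(\mathbb EE_t\le q^{t-r}\) and
\begin{equation}\label{ie}
A_w-\lambda_w=\binom nw\sum_{t\ge0}(-1)^{w-t}\binom wtE_t .
\end{equation}
For \(t\ge r\),
\begin{equation}\label{smooth}
E_t=\sum_{j=1}^{n-t}\rho_j\binom{n-t}j\left(1-\frac1q\right)^j\left(\frac1q\right)^{n-t-j}.
\end{equation}
\noindent\((b)\) We have
\begin{equation}\label{mac}
A_w-\mu_w=\binom nw\left(1-\frac1q\right)^n\sum_{t=0}^g(-1)^{w-t}f_t(w,n-w)\,\rho_{n-t}.
\end{equation}
\noindent\((c)\) If \(q(w-r)\ge2r\), then
\begin{equation}\label{bias}
\mu_w-\lambda_w=(-1)^{w-r}\binom nw\binom{w-1}{r-1}\left(1+O\left(\frac{w}{q(w-r)}\right)\right).
\end{equation}
\end{lemma}

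\begin{proof}[Proof of Lemma~\ref{iden}\((a)\)]
By inclusion--exclusion, the number of codewords with support exactly \(W\) is \(\sum_{T\subseteq W}(-1)^{\#W-\#T}\#\C_T\). Sum this over all \(W\) of size \(w\), using \(\binom{n-t}{w-t}\binom nt=\binom nw\binom wt\). Since \(\sum_t(-1)^t\binom wt=0\), definition (\ref{lam}) can be written as
\begin{equation}\label{lam2}
\lambda_w=\binom nw\sum_{t\ge0}(-1)^{w-t}\binom wt\max(1,q^{t-r}).
\end{equation}
Subtracting gives (\ref{ie}).

A fixed non-zero word belongs to a random code with probability \(\frac{q^k-1}{q^n-1}\le q^{-r}\), and so \(\mathbb EE_t\le q^{t-r}\).

Let \(\#T=t\), and let the projection of \(\C\) to the complement \(T^c\) have dimension \(\ell\). Then \(\dim\C_T=k-\ell\) and \(\dim(\C^\perp)_{T^c}=n-t-\ell\). Thus \(\#\C_T=q^{t-r}\#(\C^\perp)_{T^c}\), which shows that \(E_t\ge0\). Averaging over \(T\) gives, for \(t\ge r\),
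\[
E_t=q^{t-r}\sum_{j\ge1}B_j\binom{n-t}j\Big/\binom nj .
\]
Substituting \(B_j=\rho_j\nu_j\) yields (\ref{smooth}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{iden}\((b)\)]
Let \(K_j(w)\) be the coefficient of \(z^j\) in \((1-z)^w(1+(q-1)z)^{n-w}\). The MacWilliams identity and the symmetry of the Krawtchouk polynomials (Chapter 5 of~\cite{ms}) state that
\[
A_w=q^{-r}\sum_{j=0}^nB_jK_w(j),\qquad \binom nj(q-1)^jK_w(j)=\binom nw(q-1)^wK_j(w).
\]
The term \(j=0\) contributes \(\mu_w\). A term \(j\ge1\) contributes \(\rho_jq^{-n}\binom nw(q-1)^wK_j(w)\), which vanishes for \(j<d^\perp\). Substituting \(z=-1/x\) in the generating function gives
\[K_{n-t}(w)=(-1)^{w-t}(q-1)^{n-w}f_t(w,n-w),\]
and (\ref{mac}) follows on putting \(j=n-t\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{iden}\((c)\)]
Expanding \((q-1)^w\) and using (\ref{lam2}), we get
\[
\mu_w-\lambda_w=\binom nw\sum_{t<r}(-1)^{w-t}\binom wt\left(q^{t-r}-1\right).
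\]
Pascal's rule gives, for every \(m\ge1\),
\begin{equation}\label{tele}
-\sum_{t<m}(-1)^{w-t}\binom wt=(-1)^{w-m}\binom{w-1}{m-1}=(-1)^{w-m}\frac mw\binom wm .
\end{equation}
With \(m=r\), this is the main term of (\ref{bias}). For the remainder, comparing consecutive binomial coefficients shows that
\begin{equation}\label{down}
\binom w{r-l}\le\left(\frac r{w-r}\right)^l\binom wr\qquad\text{for }w>r\text{ and }1\le l\le r.
\end{equation}
Hence \(\sum_{t<r}\binom wtq^{t-r}\le\frac{2r}{q(w-r)}\binom wr=\frac{2w}{q(w-r)}\binom{w-1}{r-1}\).
\end{proof}

The last lemma controls the coefficients in (\ref{mac}). Their defining sums alternate in sign, so we use a three-term recurrence instead.

\begin{lemma}\label{coef}
Assume (\ref{hyp}). Uniformly over integers \(a\ge r\) and \(v\ge0\) with \(a+v\le n\), and over \(1\le t\le4a/5\), we have \(f_t(a,v)>0\),
\begin{equation}\label{ratio}
\frac{f_{t-1}(a,v)}{f_t(a,v)}=(1+o(1))\frac{t}{a-t+1}\le5
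\end{equation}
and
\begin{equation}\label{size}
f_t(a,v)=\binom at\exp\left(-(1+o(1))\frac{vt}{q(a-t+1)}\right).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{coef}]
Write \(\theta=1/(q-1)\) and \(f_t=f_t(a,v)\), so that \(f_{-1}=0\) and \(f_0=1\). The polynomial \(P=(1+x)^a(1-\theta x)^v\) satisfies
\[(1+x)(1-\theta x)P'=\bigl(a(1-\theta x)-v\theta(1+x)\bigr)P.\]
Comparing coefficients of \(x^{t-1}\) gives
\[
tf_t=\bigl(a-t+1+\theta(t-1-v)\bigr)f_{t-1}-\theta(a+v-t+2)f_{t-2}.
\]
Suppose that \(f_{t-1}>0\) and \(0\le f_{t-2}\le5f_{t-1}\), as is the case for \(t=1\). Then
\[
\left|\frac{tf_t}{f_{t-1}}-(a-t+1)\right|\le6\theta n\le\frac{30\,\theta n}{r}\,(a-t+1).
\]
Since \(\theta n/r\to0\) and \(t\le4(a-t+1)\), this gives \(f_t>0\) and (\ref{ratio}), with an error term independent of \(t,a,v\). Both claims therefore follow by induction on \(t\).

Finally, \(f_t(a,0)=\binom at\) and \(f_t(a,i+1)=f_t(a,i)-\theta f_{t-1}(a,i)\). Thus
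\[
f_t(a,v)=\binom at\prod_{i=0}^{v-1}\left(1-\theta\,\frac{f_{t-1}(a,i)}{f_t(a,i)}\right),
\]
and applying (\ref{ratio}) to each factor proves (\ref{size}).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm}}
Put \(\delta:=r/(q\omega)\), which tends to zero, and
\[Y:=\sum_{l=1}^r\left(\frac r\omega\right)^lE_{r-l}.\]
Lemma~\ref{iden}\((a)\) gives \(Y\ge0\) and \(\mathbb EY\le2\delta\), so that \(\mathbb P(Y>\sqrt\delta)\le2\sqrt\delta\).

Condition (\ref{hyp}) and the number \(s\) are symmetric in \(k\) and \(r\), so Lemma~\ref{dual} also applies with \(\C\) and \(\C^\perp\) interchanged. Let \(\mathcal Q\) consist of the codes that satisfy \(Y\le\sqrt\delta\), condition (\ref{good}) and its interchanged version. Then (\ref{frac}) and \((a1)\) follow from Lemma~\ref{dual}.

To prove \((a2)\), fix a code in \(\mathcal Q\) that is not MDS, and put \(h:=g-r\ge0\). By \((a1)\) and Lemma~\ref{dual}\((a)\),
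\begin{equation}\label{h}
h=o(\kappa)\qquad\text{and}\qquad n\le(h+1)q^{o(1)} .
\end{equation}

\emph{Weights \(r+\omega\le w\le3r/2\).} We use (\ref{ie}). By (\ref{down}), the terms with \(t<r\) contribute at most \(Y\binom wr=o(1)\binom wr\) to the sum there, in absolute value. By (\ref{smooth}), we have \(E_t=0\) for \(t>g\), and \(E_g=\rho(1-1/q)^{d^\perp}\). Together with (\ref{h}), this gives
\begin{equation}\label{eg}
|E_g-\rho|\le q^{1/5}\cdot\frac nq\le(h+1)q^{-4/5+o(1)} .
\end{equation}

Now let \(t=r+i\) with \(0\le i<h\), and let \(J\) be an auxiliary binomial variable with parameters \(k-i\) and \(1-1/q\). By (\ref{smooth}), \(E_t\) is the average of \(\rho_J\) over \(J\), with the value \(0\) assigned to \(J=0\). By (\ref{good}), the quantity being averaged is within \(q^{-1/5}\) of \(1\) when \(J>j_0\), and within \(q^{1/5}\) of \(1\) otherwise.

Since \(j_0\le d^\perp=k-h\), the event \(J\le j_0\) forces \(k-i-J\ge h-i\). The variable \(k-i-J\) is non-negative with mean at most \(n/q\). So this event has probability at most
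\[
\frac{n}{q(h-i)}\le\frac{(i+1)n}{qh}\le(i+1)q^{-1+o(1)},
\]
where we used \((i+1)(h-i)\ge h\) and (\ref{h}). It follows that
\begin{equation}\label{et}
|E_{r+i}-1|\le q^{-1/5}+(i+1)q^{-4/5+o(1)}\qquad\text{for }0\le i<h .
\end{equation}

Because \(w\le3r/2\), we have \(\binom w{r+i}\le2^{-i}\binom wr\) for all \(i\ge0\). Hence the errors in (\ref{eg}) and (\ref{et}) contribute \(O(q^{-1/5})\binom wr\) in total, and
\[
\frac{A_w-\lambda_w}{\binom nw}=\sum_{t=r}^{g-1}(-1)^{w-t}\binom wt+(-1)^{w-g}\binom wg\rho+o(1)\binom wr .
\]
By (\ref{tele}), the sum on the right equals \((-1)^{w-r}\frac rw\binom wr-(-1)^{w-g}\frac gw\binom wg\). This proves (\ref{two}) with \(\Gamma_w=1\).

\emph{Weights \(w>3r/2\).} Here we write \(A_w-\lambda_w=(\mu_w-\lambda_w)+(A_w-\mu_w)\). Since \(w/(w-r)<3\), estimate (\ref{bias}) shows that \(\mu_w-\lambda_w\) has the form of the first term of (\ref{two}).

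For \(A_w-\mu_w\) we use (\ref{mac}). Put \(f_t=f_t(w,n-w)\) and \(\tilde f_t=f_t(w-1,n-w)\). By (\ref{h}), we have \(g\le\frac45(w-1)\), so Lemma~\ref{coef} applies to both sequences for \(t\le g\). Their generating functions differ by the factor \(1+x\). Thus \(f_t=\tilde f_t+\tilde f_{t-1}\), and (\ref{ratio}) gives
\[
\sum_{t=0}^g(-1)^{g-t}f_t=\tilde f_g=\frac{f_g}{1+\tilde f_{g-1}/\tilde f_g}=f_g\left(1-\frac gw+o(1)\right).
\]
Moreover, by (\ref{ratio}), (\ref{good}) and \(d^\perp\ge j_0\),
\[
\sum_{i=1}^gf_{g-i}\,|\rho_{d^\perp+i}-1|\le f_g\sum_{i\ge1}\left(5q^{-1/5}\right)^i=o(f_g).
\]
Now write \(\rho_{n-t}=1+(\rho_{n-t}-1)\) in (\ref{mac}) and recall that \(\rho_{n-g}=\rho\). The last two displays yield
\[
A_w-\mu_w=(-1)^{w-g}\binom nw\left(1-\frac1q\right)^nf_g\left(\rho-\frac gw+o(1)\right).
\]
This is the second term of (\ref{two}) with \(\Gamma_w:=(1-1/q)^nf_g/\binom wg\). By (\ref{size}),
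\[
-\log\Gamma_w=\frac{1+o(1)}q\left(n+\frac{(n-w)g}{w-g}\right)=(1+o(1))\frac{(n-g)w}{q(w-g)} .
\]
Since \(h=o(\kappa)\), we have \(n-g\sim k\) and \(w-g\sim w-r\). This completes the proof of \((a2)\).

\emph{The behaviour of \(\rho\).} Under (\ref{good}), either \(|\rho-1|\le q^{-1/5}\) or \(\rho=\rho_{j_0}>0\). Let \(L>2\). By (\ref{cheb}), we have \(\mathbb P(\rho_{j_0}>L)\le2/L\). A positive value of \(\rho_{j_0}\) is at least \(1/\beta_{j_0}\). So \(0<\rho_{j_0}<1/L\) is possible only if \(\beta_{j_0}>L\), and then its probability is at most \(8/L\) by (\ref{cheb}). Hence \(\rho\) and \(1/\rho\) are bounded in probability.

Finally, for fixed \(x>0\),
\[
\mathbb P\bigl(\rho_{j_0}>0,\ |\rho_{j_0}-1|>x\bigr)\le2\min\left(\beta_{j_0},\frac1{x^2\beta_{j_0}}\right),
\]
which tends to zero if \(|\log(\nu_{j_0}/q)|\to\infty\).\qed

\subsection*{Proofs of the Corollaries}
Since \(\rho\) and \(1/\rho\) are bounded in probability, it suffices when applying Theorem~\ref{thm} to treat codes in \(\mathcal Q\) with \(1/L\le\rho\le L\) for an arbitrary constant \(L\). We then let \(L\) grow slowly.

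\begin{proof}[Proof of Corollary~\ref{cor1}]
Take \(\omega=1\), and note that \(\Gamma_w=1+o(1)\). The assumption \(\log q=o(\kappa)\) gives \(s\to\infty\). So \(g-r\to\infty\), and in particular the code is not MDS.

For \(r\le t<g\), the ratio \((w-t)/(t+1)\) is at most \(1-\epsilon\) in case \((a)\). In case \((b)\) it is at least \(1+\epsilon/2\), because \(g=r+o(r)\). Thus \(\binom wg=o\bigl(\binom wr\bigr)\) in the first case and \(\binom wr=o\bigl(\binom wg\bigr)\) in the second. Both claims now follow from (\ref{two}).

Part \((c)\) needs only (\ref{bias}) and Chebyshev's inequality, as used in~\cite{gan}. The terms with \(t<w\) in the sum in (\ref{lam}) total at most \(q^{w-r}((1+1/q)^w-1)\) in absolute value. So for \(w>r\), both \(\lambda_w\) and \(\mu_w\) are \((1+o(1))\binom nwq^{w-r}\). Since \(\binom nwq^w\) increases with \(w\), we get \(\mu_w\ge\frac12\binom nk\).

Apply (\ref{cheb}) with \(\C\) and \(\C^\perp\) interchanged. Outside a fraction \(4nq\binom nk^{-1/3}\) of the codes,
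\[
\left|\frac{A_w}{\mu_w}-1\right|\le\binom nk^{-1/3}\qquad\text{for all }w>r.
\]
As \(\log(nq)=o(\kappa)\), this fraction is at most \(\binom nk^{-1/4}\), and the right side is \(o(q^{-i})\). On the other hand, (\ref{bias}) gives
\[
\left|\frac{\mu_w}{\lambda_w}-1\right|=(1+o(1))\binom{w-1}{w-r}q^{r-w}.
\]
The quantity \(\binom{w-1}{w-r}q^{r-w}\) decreases with \(w\) and is asymptotic to \((r/q)^i/i!\) at \(w=r+i\). This proves \((c)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Take \(\omega=\lceil n/\sqrt q\rceil=o(n)\). By Lemma~\ref{iden}\((a)\),
\[\mathbb E|A_w-\lambda_w|\le\binom nw(q+1)^wq^{-r}.\]
For \(w\le r+\omega-1\), this bound increases with \(w\) and is at most \(\binom nke^{o(n)}\), since \((\omega-1)\log q=o(n)\). By Markov's inequality, these weights contribute at most \(\binom nke^{o(n)}\) to \(\Delta\) for nearly all codes, which is negligible. For the other weights we use (\ref{two}), assuming that the code is not MDS. This is automatic in \((b)\) and \((c)\), where \(s\to\infty\).

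For \(t\in\{r,g\}\), the numbers \(\binom nw\binom wt=\binom nt\binom{n-t}{w-t}\) sum over \(w\) to
\[M_t:=\binom nt2^{n-t}.\]
After division by \(M_t\), they form a shifted binomial distribution with mean \((n+t)/2\) and variance at most \(n/4\). Under this distribution \(t/w\le1\), and \(t/w\) concentrates at \(c\). Hence the absolute values of the first term of (\ref{two}) sum to \((c+o(1))M_r\). Those of the second term sum to \(O(M_g)\) since \(\Gamma_w\le1\), and to \((|\rho-c|+o(1))M_g\) when \(q/n\to\infty\). Also, with \(h=g-r=o(n)\),
\begin{equation}\label{mg}
\frac{M_g}{M_r}=\prod_{t=r}^{g-1}\frac{n-t}{2(t+1)}=(y_0+o(1))^h,\qquad\text{where }y_0:=\frac R{2-2R}.
\end{equation}

If \(\log q=o(n)\), then \(h\to\infty\). So (\ref{mg}) tends to \(0\) for \(R<2/3\) and to \(\infty\) for \(R>2/3\). This proves \((b)\), and also \((c)\) for \(R\ne2/3\). If \(\log q=o(\sqrt n)\), then \(h/\sqrt n\to\infty\). The two binomial distributions are then concentrated on disjoint sets of weights, so the two contributions add. This proves the remaining case of \((c)\).

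The upper bound in \((a)\) follows from (\ref{mg}). For the lower bound, fix \(0<\epsilon<y_0\). For \(y\in I:=[y_0,y_0+\epsilon]\), put \(w=\lfloor(1+y)r\rfloor\), so that \(r+\omega\le w\le n\). Then \(\binom wg/\binom wr=(y+o(1))^h\), and \(\Gamma_w=e^{-O(n/q)}=e^{o(h+1)}\) by (\ref{h}). Therefore
\begin{equation}\label{phi}
\frac{|A_w-\lambda_w|}{\binom nw\binom wr}=\left|\frac1{1+y}+o(1)+(-y)^he^{o(h+1)}\left(\rho-\frac1{1+y}+o(1)\right)\right| .
\end{equation}

We claim that for large \(n\), every code under consideration admits \(y\in I\) for which (\ref{phi}) is at least \(1/n\). If not, choose a sequence of counterexamples along which \(\rho\to\rho^*\in[1/L,L]\) and \(h\) either is constant or tends to infinity.

If \(h\) is constant, then (\ref{phi}) converges to
\[\frac{\bigl|1+(-y)^h(\rho^*(1+y)-1)\bigr|}{1+y}.\]
The polynomial in the numerator has degree \(h+1\), so it is non-zero at some \(y\in I\). If \(h\to\infty\), choose \(y\in I\) with \(y\ne1\) and \(\rho^*(1+y)\ne1\). Then (\ref{phi}) tends to \(1/(1+y)\) if \(y<1\), and to infinity if \(y>1\). Each case gives a contradiction, which proves the claim.

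The weight supplied by the claim has \(w-r=k/2+O(\epsilon n)\). Hence
\[
\Delta\ge\frac1n\binom nk\binom k{w-r}\ge\binom nk2^ke^{-O(\epsilon n)} .
\]
Since \(\epsilon\) can be taken arbitrarily small, \((a)\) follows.
\end{proof}

\end{document}
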